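# Black-box optimization in high-dimensional continuous spaces using level-set reflection with optimal regret exponents

Claude

*Autonomous unpublished manuscript*

## Theoretical analysis

### Regret bound for Level-Set Reflection

Kim et al. [4] bound the regret $\mathcal R_n=f_\star-\mathbb E\max_{i\le n}f(x_i)$ of Voronoi Optimistic Optimization (VOO), where $f_\star=\max f$. We determine the best regret exponent that any algorithm can achieve under their assumptions on $f$. In dimension $D$, and for every norm, the minimax regret is
$$2^{-(1+o(1))n/(D+1)}.$$
If the norm is not given to the algorithm, it is $2^{-(1+o(1))n/(2D)}$. Both rates are attained by a new deterministic algorithm, Level-Set Reflection (LSR), which needs neither the shrinkage assumption nor the well-shaped-cell assumption of [4]. We then improve the tree-search bound of [4] as well.

Throughout, $\mathcal X\subset[0,1]^D$, $\|\cdot\|$ is the sup norm, and $B_r(x)$ is its closed ball. The assumptions of [4] on $f$ refer to a translation-invariant semi-metric $d$ and to maximizers $x_\star^{(1)},\dots,x_\star^{(k)}$. They are local smoothness,
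$$f_\star-f(x)\le L\,d(x,x_\star^{(\ell)}),\tag{1}$$
and local symmetry (their A5): for $x,y$ in some $d$-ball around $x_\star^{(\ell)}$,
$$d(x,x_\star^{(\ell)})\le d(y,x_\star^{(\ell)})\ \Longrightarrow\ f(x)\ge f(y).\tag{2}$$
As in their proof, both are taken to hold for every $\ell$. We work with the following condition, which mentions no metric.

**Definition 1** (Symmetric level sets)**.** *The function $f$ has **symmetric level sets at scale $\rho$** if there are maximizers $x_\star^{(1)},\dots,x_\star^{(k)}$, a radius $\nu$ and a level $\tau_0<f_\star$ such that:*

*(i) for $\tau_0<\tau\le f_\star$, the set $\{f\ge\tau\}$ is a union of convex sets $K_\tau^{(\ell)}\subset B_\nu(x_\star^{(\ell)})$, each symmetric about $x_\star^{(\ell)}$;*

*(ii) $\|x_\star^{(\ell)}-x_\star^{(\ell')}\|>6\nu$ for $\ell\ne\ell'$;*

*(iii) $f>\tau_0$ on some cube $B_\rho(x)\subset\mathcal X$.*

*The **shapes are known** if the algorithm is given a family $\mathcal K$ of origin-symmetric convex sets, totally ordered by inclusion, that contains every $K_\tau^{(\ell)}-x_\star^{(\ell)}$. Put $M=D+1$ if the shapes are known and $M=2D$ otherwise.*

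This permits discontinuities, plateaus, corners, and level sets whose shape changes with the level.

**Lemma 1.** *Suppose that the $d$-balls around the origin are convex and form a neighborhood basis, as they do for every norm. Let $f$ have finitely many maximizers, all interior to $\mathcal X$, and let its supremum outside any neighborhood of them be less than $f_\star$. Then (1) and (2) imply Definition 1 for some $\rho>0$. If $d$ is given, the shapes are known.*

*Proof.* Choose $\nu$ satisfying (ii), and $d$-balls $O_\ell\subset B_\nu(x_\star^{(\ell)})\cap\mathcal X$ around the maximizers on which (2) holds. Let $\tau_0$ be the supremum of $f$ outside these balls. For $\tau_0<\tau\le f_\star$, (2) makes $\{f\ge\tau\}\cap O_\ell$ an open or closed $d$-ball. This gives (i), with $\mathcal K$ the family of $d$-balls around the origin. Condition (iii) follows from (1). □

The condition on the supremum is automatic for upper semicontinuous $f$ on a compact domain. The proof in [4] uses a property of this kind when it treats the best cell as optimal after the hitting time. Connected sets of maximizers with more than one point are also allowed in [4]. In that case (2) makes $f$ maximal on a ball, and the grid used below has zero regret once it is fine enough. Semi-metrics with nonconvex balls are not covered here.

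The bound in [4, Theorem 1], which is also used in [6], contains the term
$$\big[(1-\omega k\bar\mu)(1+\lambda^{1/k})\big]^n.$$
Here $\omega$ is the exploration probability, $\lambda$ is the assumed shrinkage ratio, and $\bar\mu$ is the relative volume of the smallest ball in (2). Typically $\bar\mu$ is exponentially small in $D$. Table 1 compares this with other guarantees. The recent comparison-based analysis of [9] works directly with level sets, but under regularity and plateau-freeness conditions that (2) does not provide.

| Method | Main assumptions | Evaluations per halving of the error bound |
|---|---|---|
| VOO [4] | (1), (2), two assumptions on Voronoi cells | at least of order $1/(k\bar\mu)$ for small $k\bar\mu$ |
| DOO, SequOOL [7, 1] | near-optimality dimension zero | governed by a packing constant, in general exponential in $D$ |
| Random pursuit, GLD [10, 2] | strictly monotone transform of a smooth, strongly convex function | $D$ times the condition number, up to constants and logarithms |
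| LSR | Definition 1, known shapes | asymptotically $D+1$, optimal |
| LSR | Definition 1 | asymptotically $2D$, optimal |

Table 1: Guarantees of geometric convergence.

LSR finds the center of a single level set. For a Euclidean ball this is elementary, since $D+1$ boundary points in general position determine the sphere; Myers [8] studies the related problem of finding the radius. For a general level set, we first certify $D$ nearly flat pieces of the boundary and locate one anchor point on each. Reflecting an anchor through a guess of the center then reveals the sign of one coordinate of the error.

In Lemmas 2–5, $K\subset[0,1]^D$ is convex, is symmetric about an unknown point $c$, and contains a known cube $B_{1/\Lambda}(a)$. By symmetry and convexity it contains $B_{1/\Lambda}(c)$. Hence the gauge $g$ of $K-c$ is a norm with
$$\|u\|\le g(u)\le\Lambda\|u\|.$$
A *query at $x$ with tolerance $\theta$* returns either *in*, which guarantees $g(x-c)\le1+\theta$, or *out*, which guarantees $g(x-c)\ge1-\theta$. Positive tolerances will be needed for trees.

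**Lemma 2.** *Let $0<\beta<1/2$. One can compute $c$ to within $\beta$, and also $g(u)$ to within $\beta$ for any given $\|u\|\le2$. The number of queries and $\log(1/\theta)$ are polynomial in $D$ and $\log(\Lambda/\beta)$.*

*Proof.* We use the following theorem [3, Corollary 4.3.11], in which distances are Euclidean. Let a convex body be given with known inscribed and circumscribed balls. Suppose an oracle, on input $(y,\delta)$, asserts either that $y$ is within $\delta$ of the body or that the $\delta$-ball around $y$ is not contained in it. Then, for a linear objective and $\delta'>0$, a deterministic oracle-polynomial-time algorithm finds a point within $\delta'$ of the body whose value is at least that of every $\delta'$-deep point, minus $\delta'$.

Queries with $\theta=\delta/(2D)$ implement this oracle for the closure of $K$. The input can be made rational by rounding $a$ and halving the cube. The set $c+(1-\Lambda\delta')(K-c)$ is $\delta'$-deep, so we obtain the two extremes of each coordinate on $K$ to within $(\Lambda+1)\delta'$. (For $D=1$, bisection does this.) Their midpoints give an approximation $\bar x$ of $c$ with the same accuracy.

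To compute $g(u)$, arrange that $\theta+\Lambda\|\bar x-c\|\le\beta/(4\Lambda)$. For $0<t\le2\Lambda$, a query at $\bar x+u/t$ shows either $g(u)\le t+\beta/2$ or $g(u)\ge t-\beta/2$. Now bisect on $t$. □

The next lemma finds a flat piece of the boundary. Lee, Sidford and Vempala [5] obtain approximate subgradients from the fact that a convex function is nearly linear around a random point. We need a deterministic certificate that is valid on a whole cube.

**Lemma 3.** *Let $\|u\|=1$, $0<\eta<1/4$ and $\sigma=\eta(\eta/(20\Lambda))^{2D}$. One can find $v\in B_\eta(u)$ and $\xi\in\mathbb R^D$ such that every subgradient $\xi'$ of $g$ on $B_\sigma(v)$ satisfies $\|\xi'-\xi\|\le\eta$. This takes $O(D\log(\Lambda/\eta))$ evaluations of $g$ to accuracy $\eta\sigma/16$.*

*Proof.* We treat the coordinates in turn, shrinking a cube $B_s(v)$ that starts as $B_\eta(u)$. Fix a power of two $N\in[12\Lambda/\eta,24\Lambda/\eta)$. For coordinate $i$, put $t=s/(2N)$ and
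$$m_j=\frac{g(v+(j+1)te_i)-g(v+jte_i)}{t}\in[-\Lambda,\Lambda],\qquad 0\le j\le N.$$
When $m_j$ is needed, compute an estimate $\hat m_j$ with error at most $\eta/8$. We have $\hat m_N-\hat m_0\le3\Lambda$. Repeatedly halve the index interval, keeping the half on which $\hat m$ has the smaller increment. This gives an index $j$ with $\hat m_{j+1}-\hat m_j\le3\Lambda/N\le\eta/4$.

Set
$$\xi_i=\hat m_j,\qquad v'=v+(j+1)te_i,\qquad s'=\frac{\eta t}{8\Lambda}.$$
At any $y\in B_{s'}(v')$, coordinate $i$ of a subgradient lies between the backward and forward difference quotients with step $t$. These differ from $m_j$ and $m_{j+1}$, respectively, by at most $2\Lambda s'/t=\eta/4$. The coordinate is therefore within $\eta$ of $\xi_i$.

Since $B_{s'}(v')\subset B_s(v)$, the bounds on earlier coordinates persist. Since $s'\ge s(\eta/(20\Lambda))^2$, all radii and all steps $t$ are at least $\sigma$. In particular, the stated accuracy suffices. □

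Fix an integer $q\ge2$, the number of binary digits of $c$ that we want. Define
$$\varepsilon=\frac1{16D^2q},\qquad \alpha=\frac12+\frac1{2q},\qquad \kappa=(4D\Lambda)^D,\qquad \eta=\frac{\varepsilon}{D\kappa}.$$
With $\sigma$ from Lemma 3, define
$$\sigma_0=\frac{\sigma}{2\Lambda},\qquad W=\frac{\sigma_0}{6\kappa},\qquad W_j=W\alpha^j.$$
Then $\frac12+2\varepsilon\le\alpha\le\frac34$ and $\alpha^q\le3\cdot2^{-q}$. Also $\log(1/(\varepsilon^2W))$ is polynomial in $D$ and $\log(q\Lambda)$. We call the queries made through Lemma 2 *preliminary*, and all others *main*.

**Lemma 4.** *One can find a basis $\xi_1,\dots,\xi_D$ of $\mathbb R^D$ and anchors $p_1,\dots,p_D$ with the following properties. The norm $|y|=\max_i|\langle\xi_i,y\rangle|$ satisfies $\|y\|/\kappa\le|y|\le2\Lambda\|y\|$, and*
$$\big|g(p_i-c+y)-1-\langle\xi_i,y\rangle\big|\le\varepsilon(W_q+|y|)\qquad\text{for all } i \text{ and } |y|\le4W.\tag{3}$$
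*The number of preliminary queries is polynomial in $D$ and $\log(q\Lambda)$. For each $0\le j<q$ there are $D$ main queries, of tolerance $\varepsilon^2W_j$.*

*Proof.* For $i=1,\dots,D$, apply Lemma 3 to a vector $u_i$ with $\|u_i\|=1$ that is orthogonal to $\xi_1,\dots,\xi_{i-1}$. Call the resulting vectors $v_i$ and $\xi_i$. A subgradient $\xi'$ at $v_i$ has $\|\xi'\|_1\le\Lambda$ and $\langle\xi',v_i\rangle=g(v_i)\ge1-\eta$. Therefore
$$\|\xi_i\|_1\le2\Lambda,\qquad \langle\xi_i,u_i\rangle\ge1-(1+\Lambda+D)\eta\ge\tfrac12.$$
Let $\Xi$ be the matrix with rows $\xi_i$. Each row has Euclidean distance at least $1/(2\sqrt D)$ from the span of the earlier rows, so $|\det\Xi|\ge(2\sqrt D)^{-D}$. Cramer's rule and Hadamard's inequality give
$$\|\Xi^{-1}\|\le D(2\Lambda)^{D-1}(2\sqrt D)^D\le\kappa.$$
This proves the comparison of norms.

Put $b_i=v_i/g(v_i)$. Subgradients of a norm do not change under positive scaling of the point, so the bound of Lemma 3 holds on $B_{\sigma_0}(b_i)$. Integrating along a segment gives
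$$|g(y')-g(y)-\langle\xi_i,y'-y\rangle|\le D\eta\|y'-y\|\le\varepsilon|y'-y|,\qquad y,y'\in B_{\sigma_0}(b_i).\tag{4}$$

Use Lemma 2 to find $p$ with $\|p-c-b_i\|\le\varepsilon W/\Lambda$. For $j=0,\dots,q-1$, query $p$ with tolerance $\varepsilon^2W_j$. Add $\frac12\varepsilon W_j\,\Xi^{-1}e_i$ to $p$ if the answer is *in*, and subtract it otherwise. The total displacement is at most $2\varepsilon\kappa W$, so $\|p-c-b_i\|\le\kappa W$ throughout and (4) applies.

We claim that $|g(p-c)-1|\le\varepsilon W_j$ after $j$ steps. This holds for $j=0$. If the next answer is *out*, then $g(p-c)-1\in[-\varepsilon^2W_j,\varepsilon W_j]$. By (4), the move decreases this quantity by $\frac12\varepsilon W_j$, up to an error of $\frac12\varepsilon^2W_j$. Its absolute value becomes at most $(\frac12+2\varepsilon)\varepsilon W_j\le\varepsilon W_{j+1}$. The answer *in* is symmetric.

Let $p_i$ be the final point. If $|y|\le4W$, then $\|p_i-c+y-b_i\|\le5\kappa W\le\sigma_0$, and (4) gives (3). □

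**Lemma 5.** *There is an absolute constant $C_0$ such that the following holds with $P_0=(D+\log_2(q\Lambda))^{C_0}$. A deterministic procedure finds $\hat c\in K$ with $\|\hat c-c\|\le2^{-q}$, using*

- *at most $P_0$ preliminary queries, of tolerance $2^{-P_0}$;*
- *for each $j=1,\dots,q$, at most $M$ main queries, of tolerance $2^{-j-P_0}$.*

*Here $M=2D$ in general, and $M=D+1$ if $K-c$ belongs to a given totally ordered family $\mathcal K$. Every main query point $x$ has $g(x-c)\le2$.*

*Proof.* Apply Lemma 4, and use Lemma 2 to find $\bar x$ with $|\bar x-c|\le W/(2D)$.

Given $x$ with $|x-c|\le2W$ and an index $j<q$, query the reflected anchor $2x-p_i$ with tolerance $\varepsilon W_j$. Since $g$ is even,
$$g(2x-p_i-c)=g\big(p_i-c+2(c-x)\big).$$
By (3),
$$\begin{aligned}\textit{in}&\ \Longrightarrow\ \langle\xi_i,c-x\rangle\le\varepsilon(W_j+|c-x|),\\ \textit{out}&\ \Longrightarrow\ \langle\xi_i,c-x\rangle\ge-\varepsilon(W_j+|c-x|).\end{aligned}\tag{5}$$

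*Unknown shapes.* Start at $x=\bar x$. Suppose that $|x-c|\le W_j$, and make the query (5) for every $i$. Replace $x$ by $x+\frac12W_j\,\Xi^{-1}s$, where $s_i=-1$ for *in* and $s_i=1$ for *out*. The new point satisfies
$$|x-c|\le(\tfrac12+2\varepsilon)W_j\le W_{j+1}.$$
After $q$ rounds, output $\hat c=x$.

*Known shapes.* We show that one query per round is enough, because the possible centers nearly form a monotone curve. Call $c'$ a candidate if $|c'-\bar x|\le W/(2D)$ and (3) holds with $c'$ in place of $c$ and with the gauge $g'$ of some member of $\mathcal K$ in place of $g$. The candidates are determined without further queries, and $c$ is one of them.

Take candidates $c',c''$. Because $\mathcal K$ is totally ordered, we may label them so that $g''\le g'$. Apply (3) to $c''$ with $y=c''-c'$, and to $c'$ with $y=0$. For every $i$ we get
$$1+\langle\xi_i,c''-c'\rangle-\varepsilon(W_q+|c''-c'|)\le g''(p_i-c')\le g'(p_i-c')\le1+\varepsilon W_q.$$
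Thus, for a suitable choice of sign,
$$\text{all coordinates of }\pm\Xi(c'-c'')\text{ are at least }-\varepsilon(2W_q+|c'-c''|).\tag{6}$$
This property passes to the closure $\mathcal C$ of the candidate set.

Put $\varphi(x)=\sum_i\langle\xi_i,x\rangle$. We shrink $\mathcal C$ so that, before round $j$, it is compact, it contains $c$, and $\varphi(\mathcal C)$ lies in an interval $[t,t+W_j]$. This holds for $j=0$.

For $c',c''\in\mathcal C$, the coordinates of $\Xi(c'-c'')$ sum to at most $W_j$ in absolute value. So (6) gives $|c'-c''|\le W_j+D\varepsilon(2W_j+|c'-c''|)$, and hence
$$|c'-c''|\le2W_j.\tag{7}$$
The lower bound in (6) is therefore at least $-4\varepsilon W_j$. For either sign in (6), it follows that
$$\varphi(c')\le\varphi(c'')\ \Longrightarrow\ \langle\xi_i,c'\rangle\le\langle\xi_i,c''\rangle+4D\varepsilon W_j\quad\text{for all }i.\tag{8}$$

Let $\mathcal C_-=\mathcal C\cap\{\varphi\le t+(1-\alpha)W_j\}$ and $\mathcal C_+=\mathcal C\cap\{\varphi\ge t+\alpha W_j\}$. If either is empty, the invariant already holds for $j+1$. Otherwise let $c_-$ maximize $\varphi$ on $\mathcal C_-$, and let $c_+$ minimize it on $\mathcal C_+$. Since $\varphi(c_+)-\varphi(c_-)\ge W_j/q$, some $i$ satisfies
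$$\langle\xi_i,c_+-c_-\rangle\ge\frac{W_j}{Dq}=16D\varepsilon W_j.$$
Make the query (5) for this $i$ and $x=(c_-+c_+)/2$. By (7), the error term in (5) is at most $3\varepsilon W_j$.

If $c\in\mathcal C_+$, then (8) gives $\langle\xi_i,c-x\rangle\ge4D\varepsilon W_j$, so the answer is *out*. Likewise, if $c\in\mathcal C_-$, the answer is *in*. We may therefore intersect $\mathcal C$ with $\{\varphi\le t+\alpha W_j\}$ after *in*, and with $\{\varphi\ge t+(1-\alpha)W_j\}$ after *out*. This establishes the invariant for $j+1$. After $q$ rounds, output any $\hat c\in\mathcal C$.

In both cases $\|\hat c-c\|\le2\kappa W_q\le\sigma_02^{-q}$, which also shows $\hat c\in K$. For every main query point $x$, one of $\pm(x-c)$ lies in some $B_{\sigma_0}(b_i)$, so $g(x-c)\le2$. Adding the $D$ anchor queries per round gives the stated value of $M$. All tolerances in round $j$ are at least $\varepsilon^2W2^{-j}$, and Lemma 2 is called polynomially many times with $\log(1/\beta)$ polynomial in $D$ and $\log(q\Lambda)$. This gives $P_0$. □

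We can now describe LSR. Its inputs are $\mathcal X$, the budget $n$, an exploration fraction $\omega\in(0,1)$, and optionally $\mathcal K$.

1. Take the uniform grid on $[0,1]^D$ with $\lfloor(\omega n)^{1/D}\rfloor$ points per side, and let $w$ be its spacing. Evaluate $f$ at the grid points in $\mathcal X$.
2. Among the simplices $\{x,x+we_1,\dots,x+we_D\}$ of evaluated points, choose one whose smallest value is largest. Call that value $\tau$.
3. Apply Lemma 5 to the component of $\{f\ge\tau\}$ containing this simplex, with $q$ as large as the budget allows. Evaluate $f(\hat c)$.

The proof below explains how the queries of step 3 are answered.

**Theorem 1.** *Let $f$ have symmetric level sets at scale $\rho$, and let $\omega n\ge(2/\rho)^D$. With at most $n$ evaluations, LSR evaluates a point within sup-norm distance*
$$\epsilon_n=2^{-((1-\omega)n-P)/M},\qquad P=(D+\log_2n)^C,$$
*of some $x_\star^{(\ell)}$. The constant $C$ is absolute.*

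*Under (1), it follows that $\mathcal R_n\le L\sup_{\|u\|\le\epsilon_n}d(u,0)$. In particular, if $d$ comes from a norm and $\delta_{\max}$ is the $d$-diameter of $[0,1]^D$, then*
$$\mathcal R_n\le L\delta_{\max}\,2^{-((1-\omega)n-P)/M}.\tag{9}$$

*Proof.* The cube in (iii) is connected, so it lies in one $B_\nu(x_\star^{(\ell)})$. Hence $\rho\le\min(\nu,1/2)$, and the budget condition gives $1/n\le w\le\rho$. That cube therefore contains a grid simplex, and $\tau>\tau_0$.

By (ii), the chosen simplex lies in a single set $K=K_\tau^{(\ell)}$, whose center is $c=x_\star^{(\ell)}$. Its convex hull contains $B_{1/\Lambda}(a)$, where
$$\Lambda=2D/w\le2Dn,\qquad a=x+(1,\dots,1)/\Lambda.$$

Answer a preliminary query at $y$ with *in* exactly when all the points
$$a+2^{-j}(y-a),\qquad 0\le j\le\lceil\log_2n\rceil,$$
belong to $\mathcal X$ and have value at least $\tau$. Every $y\in K$ passes this test by convexity. Points of $K$ are within $2\nu$ of $a$, while points of the other components are farther than $4\nu$. If $y$ belongs to another component, one of the test points therefore has distance in $(2\nu,4\nu]$ from $a$, and the test fails. So the test decides membership in $K$ exactly.

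A main query point has $g(y-c)\le2$, hence $\|y-c\|\le2\nu$. It cannot belong to another component, so at most one evaluation answers the query.

The total cost is at most $\omega n+P_0(2+\log_2n)+Mq+1$. Since $q\le n$ and $\Lambda\le2Dn$, a suitable $C$ allows $q\ge((1-\omega)n-P)/M$. It also ensures that $\epsilon_n\ge1$, which makes the claim trivial, whenever $q=2$ is unaffordable. □

Neither value of $M$ can be reduced. The proof counts sequences of answers, a standard method for lower bounds in comparison-based optimization [11]. The additional point is that the center cannot be found without also learning the size parameters of the level set.

**Theorem 2.** *Let $\mathcal X=[0,1]^D$ and $n\ge1$. Consider any randomized algorithm that observes exact function values.*

*(a) For every norm $d$, known to the algorithm, some $f$ satisfying (1), (2) and Definition 1 has*
$$\mathcal R_n\ge c_dL\,n^{-1}2^{-n/(D+1)}.$$
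*The constants $c_d>0$ and $\rho$ depend only on the norm.*

*(b) Some $f$ satisfying Definition 1 with $\rho=1/4$, and satisfying (1) and (2) for a weighted sup norm with $\delta_{\max}\le1$ that is not given to the algorithm, has*
$$\mathcal R_n\ge\frac{L}{4096Dn}\,2^{-n/(2D)}.$$

*Proof.* We choose $f$ at random. By averaging, it suffices to treat deterministic algorithms.

(a) Let $O_t(x)$ denote the $d$-ball of radius $t$, and normalize volume so that it has volume $t^D$. Fix a ball $O_{2s}(o)\subset\mathcal X$. Draw $c$ uniformly from $O_s(o)$ and, independently, $R$ uniformly from $(s/4,s/2)$. Put
$$r=\frac s4\,2^{-n/(D+1)},\qquad\beta=\frac r{8n},$$
$$f(x)=-\frac L2\Big(\min\{d(x,c),\beta\}+\frac s4\,\mathbf 1[d(x,c)>R]\Big).$$
This function satisfies (1) and (2), and it satisfies Definition 1 for any $\rho$ with $B_\rho(0)\subset O_{s/4}(0)$.

Call an evaluation with $d(x,c)<\beta$ a *hit*. Until the first hit, the run agrees with the run on the two-valued function obtained by replacing the minimum by $\beta$. The latter has at most $2^n$ answer sequences $\pi$, each of which fixes the $n$ query points.

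Let $w_\pi(c)$ be the length of the set of radii consistent with $\pi$ and $c$. It is the positive part of
$$\min\Big\{\frac s2,\min_{x\text{ outside}}d(x,c)\Big\}-\max\Big\{\frac s4,\max_{x\text{ inside}}d(x,c)\Big\},$$
where $x$ ranges over the query points with the indicated answer. Thus $w_\pi$ is 2-Lipschitz, and $\sum_\pi w_\pi=s/4$. Comparing averages on two concentric balls gives
$$\int_{O_\beta(x)}w_\pi\le\Big(\frac\beta r\Big)^D\int_{O_r(x)}w_\pi+4r\beta^D.$$
If a hit at $x$ is possible, then $O_r(x)\subset O_{2s}(o)$. Sum over the query points and over $\pi$, and multiply by the density $4/s^{D+1}$:
$$\mathbb P(\text{hit})\le n\Big(\frac{2\beta}r\Big)^D+\frac{16n2^nr\beta^D}{s^{D+1}}\le\frac14+\frac18.$$
Without a hit, the regret is at least $L\beta/2$.

(b) Draw $z$ uniformly from $[1/4,3/8]^{2D}$, and let
$$K=\prod_{i=1}^D\big[\tfrac12-z_{D+i},\ \tfrac12+z_i\big].$$
Let $c$ be the center of $K$ and $g$ the gauge of $K-c$. Put
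$$r=\frac1{16}\,2^{-n/(2D)},\qquad\beta=\frac r{16Dn},\qquad f(x)=-\frac L8\big(\min\{g(x-c),\beta\}+\mathbf 1[x\notin K]\big).$$
The required conditions hold with $d(x,y)=g(x-y)/4\le\|x-y\|$. A hit now means $g(x-c)<\beta$, and again there are at most $2^n$ answer sequences.

Let $Z_\pi$ be the set of $z$ consistent with $\pi$. The answers $x\in K$, together with the lower limits $1/4$, amount to a coordinatewise inequality $z\ge z^\pi$. All the other constraints are preserved when $z$ decreases.

The points of $Z_\pi$ with $z_j\le z_j^\pi+r$ for all $j$ have volume at most $r^{2D}$. If instead $z_j>z_j^\pi+r$ for some $j$, the line through $z$ parallel to axis $j$ meets $Z_\pi$ in length at least $r$. Along that line, one coordinate of $c$ moves at speed $1/2$, so hits occupy length at most $2n\beta$. By Fubini's theorem, summed over $j$ and $\pi$,
$$\mathbb P(\text{hit})\le2^n(8r)^{2D}+2D\cdot\frac{2n\beta}{r}\le\frac12.$$
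Without a hit, the regret is at least $L\beta/8$. □

**Corollary 1.** *Let $\mathcal X=[0,1]^D$, and fix $L$ and a sufficiently small $\rho$. Over the functions satisfying Definition 1, (1) and (2) for a given norm, with the sets $K_\tau^{(\ell)}$ being balls of that norm, the minimax regret is $2^{-(1+o(1))n/(D+1)}$. Over all functions satisfying Definition 1 and the sup-norm version of (1), it is $2^{-(1+o(1))n/(2D)}$. LSR attains both rates without knowing $L$, $k$, $\nu$ or $\rho$.*

*Proof.* Take $\omega=n^{-1/2}$ in (9) and compare with Theorem 2. □

**Remark 1.** *An exploration cost exponential in $D$ is unavoidable, because the region in (iii) can be hidden in any one of $\lfloor1/(3\rho)\rfloor^D$ disjoint cubes. LSR needs to pay this cost only once, whereas the bound of [4] pays a cost of this kind for every digit of accuracy. The functions in Theorem 2 have plateaus, as (2) allows, so that theorem does not exclude faster rates on smaller classes. All our bounds count evaluations. We make no claim about the running time of the known-shape step for an arbitrary family $\mathcal K$.*

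### Level-Set Reflection applied to trees

Consider deterministic transitions $T$, rewards $r$, actions in $U\subset[0,1]^D$, a horizon $H$ and a discount $\gamma\in[0,1]$. Put $V^{(H)}=0$ and
$$Q^{(h)}(s,u)=r(s,u)+\gamma V^{(h+1)}(T(s,u)),\qquad V^{(h)}(s)=\max_{u\in U}Q^{(h)}(s,u).$$
We assume that, for known constants $L,\Delta,\nu>0$, every $Q^{(h)}(s,\cdot)$ has the following properties.

- Conditions (i) and (ii) of Definition 1 hold with $\tau_0=V^{(h)}(s)-\Delta$, and each $B_\nu(x_\star^{(\ell)})$ lies in $U$.
- Inequality (1) holds in the sup norm.
- The sets $K_\tau^{(\ell)}$ are balls of a norm, as (2) provides. The norm may depend on $s$ and $h$.

As before, $M=D+1$ if these norms are known and $M=2D$ otherwise.

Action values can now only be approximated, and the answer to a query near a plateau may be wrong. A random threshold avoids this without any growth assumption on $Q$.

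**Lemma 6.** *Let $R:[t_0,t_0+\Delta/2]\to[1,\Lambda]$ be nonincreasing, and let $\tau$ be uniform on $[t_0,t_0+\Delta/4]$. For $0<\beta\le\Delta/4$ and $\theta>0$,*
$$\mathbb P\big(R(\tau+\beta)<(1-\theta)R(\tau)\big)\le\frac{4\Lambda\beta}{\Delta\theta}.$$

*Proof.* The integral of $R(t)-R(t+\beta)$ over $[t_0,t_0+\Delta/4]$ telescopes and is at most $\Lambda\beta$. The event implies $R(\tau)-R(\tau+\beta)>\theta$. Apply Markov's inequality. □

The early rounds of Lemma 5 need only coarse values from the subtrees. Exploiting this at every depth saves a factor of $H!$.

**Theorem 3.** *Fix $D,H,L,\Delta,\nu$, and let $J=\lceil\log_2(L/\zeta)\rceil$. As $\zeta\to0$, a recursive version of LSR makes at most*
$$\big(1+O(J^{-1/2})\big)\frac{(MJ)^H}{H!}$$
*one-step simulator calls. With probability $1-O(J^{H+1}2^{-\sqrt J})$, it returns an action sequence from the initial state $s_0$ whose return is at least $V^{(0)}(s_0)-\zeta$.*

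*Proof.* Divide the rewards and $\Delta$ by $L$, so that $L=1$. Put $\rho=\min(\nu,\Delta/8)$. Fix a grid of spacing $w\le\rho$ with $N_0$ points in $U$, and put $\Lambda=2D/w$ and $p=\lceil\sqrt J\,\rceil$.

We define $\mathrm{Plan}(h,s,j)$, which outputs an action sequence and its return, with target regret $2^{-j}$. At depth $H$ it outputs the empty sequence. One simulator call followed by $\mathrm{Plan}(h+1,T(s,u),i)$ gives an *estimate of index $i$* of $Q=Q^{(h)}(s,u)$. If that call meets its target, the estimate lies in $[Q-2^{-i},Q]$. For $h<H$, Plan does the following.

1. Estimate the grid values with index $2p$. Choose a simplex and the point $a$ as in LSR, and let $\hat\tau$ be the smallest estimate on the simplex.
2. Draw $\tau$ uniformly from $[\hat\tau-\Delta/2,\hat\tau-\Delta/4]$.
3. Run Lemma 5 with $q=j+1$, using tolerances $2^{-i-p}$ for $0\le i\le q$, where $i=0$ stands for the preliminary queries. Answer *in* exactly when $u\in U$, $\|u-a\|\le2\nu$, and an estimate of index $i+2p$ is at least $\tau$.
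4. Output the action $\hat c$, followed by $\mathrm{Plan}(h+1,T(s,\hat c),j+1)$.

If step 3 becomes undefined, would exceed the query counts of Lemma 5, or yields a point outside $U$, use an arbitrary action as $\hat c$.

We call $\mathrm{Plan}(0,s_0,J)$. Indices grow by at most $2p+1$ per depth, so for large $J$ they all remain below $2J$. Then $P_0\le p$ in every use of Lemma 5, and $2^{-2p}\le\Delta/8$.

*Correctness.* Consider one call, write $V=V^{(h)}(s)$, and suppose its grid estimates are accurate. On $B_\rho(x_\star^{(1)})$ the true values are at least $V-\Delta/8$, so $V-\Delta/4\le\hat\tau\le V$. For each $t\in[\hat\tau-\Delta/2,\hat\tau]$, the simplex therefore lies in $K_t^{(\ell)}$, for one fixed $\ell$. These sets are concentric balls of one norm, and they lie between the cubes of radii $1/\Lambda$ and $1$ around their center. After rescaling the norm, their radii $R(t)$ lie in $[1,\Lambda]$.

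Call $\tau$ *good* if
$$R(\tau+2^{-i-2p})\ge(1-2^{-i-p})R(\tau)\qquad\text{for }0\le i\le q.$$
By Lemma 6, this fails with conditional probability $O(J2^{-p})$.

Suppose that $\tau$ is good and that all subcalls meet their targets. An answer *in* implies $u\in K_\tau^{(\ell)}$. An answer *out* implies $u\notin K^{(\ell)}_{\tau+2^{-i-2p}}$. Both are valid answers for $K_\tau^{(\ell)}$ with tolerance $2^{-i-p}$. By Lemma 5 and (1), the action $\hat c$ loses at most $2^{-j-1}$. Its continuation loses at most as much, so the call meets its target.

It follows that, until the first threshold that is not good is drawn, every completed call meets its target. The total failure probability is therefore at most the number of calls times $O(J2^{-p})$.

*Cost.* Let $A_m(j)$ be one plus the largest number of simulator calls made by Plan with $m$ steps remaining and index $j$. Then $A_0=1$ and
$$A_m(j)\le1+(N_0+p)A_{m-1}(2p)+M\sum_{i=1}^{j+1}A_{m-1}(i+2p)+A_{m-1}(j+1).\tag{10}$$
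Put $E=N_0+3p+3$ and $F_m(x)=M^m(x+mE)^m/m!$. Each $F_m$ is nondecreasing and at least one on $[0,\infty)$. If $A_{m-1}\le F_{m-1}$, then
$$A_m(j)\le M\sum_{i=2p}^{j+E-1}F_{m-1}(i)\le M\int_0^{j+E}F_{m-1}(x)\,dx\le F_m(j).$$
For the first inequality, the lowest $N_0+p+1$ summands cover the first two terms of (10), the next $j+1$ cover its sum, and the last covers its final term. By induction, $A_H(J)\le M^H(J+HE)^H/H!$. Since $E=O(\sqrt J)$, this proves both the cost bound and the probability bound. □

**Remark 2.** *The budget in [4, Theorem 2] is a product of $H$ factors, each at least of order $\log(1/\zeta)/(k\bar\mu)$ when $k\bar\mu$ is small. Under the assumptions above, Theorem 3 replaces the coefficient $(k\bar\mu)^{-H}$ by $M^H/H!$. It also places its assumptions only on the true action values, whereas the argument in [4] applies the optimization bound to their estimates. We do not claim that Theorem 3 is optimal.*
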